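# Weight-independent canonical paths for spanning trees, forests, and matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether canonical paths for the Metropolis chains on weighted spanning trees, forests and connected spanning subgraphs can be chosen once for all edge weights. Fehrenbach and Rüschendorf (2005) proposed a construction of this kind for spanning trees. We show that its coding identity is false and that their flow has exponential congestion for suitable polynomially bounded weights. We then prove that the spanning trees of a graph, and the bases of any regular matroid, have one system of paths whose congestion is polynomial uniformly over all positive weights. For the bases and the independent sets of an arbitrary matroid the same holds up to one factor of the spread of the weights. This covers forests and connected spanning subgraphs. For common independent sets of two matroids no such system exists in general. Our positive results are existence statements and do not improve known mixing times.

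**Keywords:** canonical paths, multicommodity flow, coding, spanning trees, forests, connected subgraphs, matroids

## 1 Introduction

Let $\Omega$ be a family of subsets of an $m$-element set $E$, such as the spanning trees, forests or matchings of a graph. Positive weights $w=(w_e)_{e\in E}$ define a distribution on $\Omega$ by

$$\pi_w(X)=\frac{w(X)}{Z(w)},\qquad w(X)=\prod_{e\in X}w_e,\qquad Z(w)=\sum_{X\in\Omega}w(X).$$

The *spread* $\lambda(w)$ is the ratio of the largest to the smallest of the numbers $1$ and $w_e$, $e\in E$.

Let $P_w$ be a lazy Markov chain reversible with respect to $\pi_w$. A multicommodity flow $F$ assigns to each pair $X\ne Y$ a probability distribution $f_{XY}$ on the simple paths from $X$ to $Y$. Canonical paths are the case of point masses. The congestion is

$$\varrho_w(F)=\max_{(B,C)}\frac1{\pi_w(B)P_w(B,C)}\sum_{X,Y}\ \sum_{p\ni(B,C)}\pi_w(X)\pi_w(Y)f_{XY}(p)\,|p|, \tag{1.1}$$

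where $(B,C)$ runs over the transitions. With $\hat\pi=\min\pi_w$, the mixing time is at most $\varrho_w(F)(\log\hat\pi^{-1}+\log\varepsilon^{-1})$; see Diaconis and Stroock (1991) and Sinclair (1992).

The paths of Jerrum and Sinclair (1989) for matchings do not depend on $w$. The reason is their coding. A set $B$ on the path from $X$ to $Y$ satisfies $X\cap Y\subset B\subset X\cup Y$, so that

$$w(X)w(Y)=w(B)w(\bar B),\qquad \bar B:=X\oplus Y\oplus B, \tag{1.2}$$

and $\bar B$ is a matching after the removal of at most one edge. McQuillan (2013) and Huang, Lu, and Zhang (2016) extended this approach to other models with local constraints.

For matroids, rapid mixing is known by other means. Feder and Mihail (1992) treated balanced matroids, and Anari, Liu, Oveis Gharan, and Vinzant (2019) treated all matroids; see also Cryan, Guo, and Mousa (2021). By Sinclair (1992), rapid mixing yields a good flow for each single $w$, but this flow changes with $w$.

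Following a suggestion of Jerrum (1998), Fehrenbach and Rüschendorf (2005) built a flow and canonical paths for spanning trees from the exchange sequences of Cordovil and Moreira (1993). They reused these paths for two weighted families and expressed doubt that they would work for forests. This leads to our question: *which of these families have one system of paths that is good for all weights?*

Their construction does not settle even the case of trees. In section 3 we show that the quantity which their Theorem 3.2 asserts to be $1$ can be exponentially large, and that their flow has exponential congestion for some weights in $\{1,2m^2\}$. The order of their mixing bound for uniform spanning trees remains correct, by Feder and Mihail (1992).

In section 4 we prove that the exchange chain on the bases of a regular matroid of rank $r$ has canonical paths $\Gamma$ with

$$\varrho_w(\Gamma)=O(r^5m)\quad\text{for all }w. \tag{1.3}$$

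In sections 5 and 6 we treat arbitrary matroids. For the exchange chain on bases and the single-element chain on independent sets we obtain canonical paths with, respectively,

$$\varrho_w(\Gamma)=O(r^6m^2\lambda(w))\quad\text{and}\quad \varrho_w(\Gamma)=O(r^5m^2\lambda(w))\quad\text{for all }w. \tag{1.4}$$

The coding is that of Jerrum and Sinclair, with one spare element and multiplicity $O(r^2)$. Thus their method applies to every matroid. To our knowledge no such paths were known for forests or connected spanning subgraphs. Our paths need not be shortest, and we give no efficient algorithm for finding them.

In section 7 we show that (1.4) has no analogue for common independent sets of two matroids. Chen and Liu (2026) prove rapid mixing for this model with a common activity, and remark that good canonical paths are believed hard to construct. We show that weight-independent ones need not exist.

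Two recent papers supply tools. Oki and Schwarcz (2025) used the harmonicity of products of complementary minors to show that, in characteristic zero, two bases can be interchanged by symmetric exchanges. We use it to obtain a spectral estimate. OpenAI (2026) proved a transport inequality for counting common bases. Lemma 5.2, the energy estimate in Lemma 5.3 and the use of a conditioning tree come from that paper, and we reprove what we need in dual form. We add a bound on the total flow and a weighting of paths which controls their lengths and loads simultaneously.

## 2 Markov chains and codings

Let $M$ be a matroid of rank $r\ge1$ on $E$. The *exchange chain* on its bases draws $e\in B$ and $f\in E$ uniformly and proposes $C=B-e+f$. The *flip chain* on its independent sets draws $e\in E$ uniformly and proposes $C=B\oplus\{e\}$. A proposal in the state space is accepted with probability $\frac12\min\{1,w(C)/w(B)\}$. Hence every transition with $B\neq C$ has capacity

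$$\pi_w(B)P_w(B,C)=\frac{\min\{\pi_w(B),\pi_w(C)\}}{2rm}\quad\text{resp.}\quad\frac{\min\{\pi_w(B),\pi_w(C)\}}{2m}. \tag{2.1}$$

The flip chain on other set families is defined in the same way.

For independent sets $X,Y$ let $M_{XY}$ be the matroid on $X\oplus Y$ obtained by contracting $X\cap Y$ and deleting the elements outside $X\cup Y$. Our path from $X$ to $Y$ will be constructed inside $M_{XY}$.

The next lemma shows that a flow which works for all weights has to respect the coding (1.2). For $B\in\Omega$ and $\bar B\subset E$, let $\Phi(B,\bar B)$ be the sum of $f_{XY}(p)$ over all paths $p$ that leave $B$ and whose ends satisfy $1_X+1_Y=1_B+1_{\bar B}$.

**Lemma 2.1** *For every flow $F$ and all weights $w$,*

$$\varrho_w(F)\ge\Phi(B,\bar B)\,\frac{w(\bar B)}{Z(w)}.$$

**Proof:** The capacities of the transitions out of $B$ add up to at most $\pi_w(B)$. Each pair counted in $\Phi(B,\bar B)$ has $\pi_w(X)\pi_w(Y)=\pi_w(B)w(\bar B)/Z(w)$. Insert this in (1.1). $\square$

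## 3 The Cordovil–Moreira flow

Let $G$ be a graph whose edge set splits into two spanning trees. A *state* is an ordered splitting into a red tree $B$ and a blue tree $\bar B$, and we identify it with $B$. The minimal degree of $G$ is 2 or 3.

The *reduction* $B|v$ at a node $v$ of degree 2 is obtained by deleting $v$. If $v$ has degree 3, two of its edges have the same colour. We then delete $v$ and merge these two edges into one edge $p$ of that colour.

Suppose that $v$ has two red edges and one blue edge. Making the blue edge red closes a red cycle. Let $B^v$ be the state obtained by then making the other edge of this cycle at $v$ blue. Note that $(B^v)^v=B$.

**Construction of the flow $F_G$:** Fehrenbach and Rüschendorf join a state $X$ to $\bar X$ by the following random path. If $G$ has two nodes, it is a single exchange. Otherwise choose $v$ uniformly among the nodes of minimal degree, and take the random path that starts at $X|v$.

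If $v$ has degree 2, first exchange its two edges and then follow this path. If $v$ has degree 3, lift each state by giving the two merged edges the colour of $p$ and the third edge the other colour. The step $B\to C$ at which $p$ changes colour is subdivided as

$$B\to B^v\to C\ \text{ if $p$ was red},\qquad B\to C^v\to C\ \text{ if $p$ was blue}. \tag{3.1}$$

Their paper writes out the first case. We take the second to be its mirror image under interchange of the two ends of the path.

For $e\in B$, consider the total weight, over all starting states, of the paths that leave $B$ by removing $e$. Their Theorem 3.2 asserts that it equals 1. Let $\varphi(B,e)$ be the minimum of this weight and the weight of the paths that enter $B$ by adding $e$.

**Lemma 3.1** *If $G$ has at least three nodes, then $\varphi(B,e)$ is at least the average, over the nodes $v$ of minimal degree, of*

a) $\varphi(B|v,e)$, *if $e$ is not incident with $v$;*

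b) $\varphi(B|v,p)+\varphi(B^v|v,p)$, *if $v$ has two red edges and $e\in B\setminus B^v$;*

c) $0$ *otherwise.*

**Proof:** Condition on $v$, whose distribution does not depend on the starting state.

In case a), a step that removes $e$ at $B|v$ lifts to a step that removes $e$ at $B$. This remains true if $e$ is exchanged with $p$: then $p$ was blue, and $e$ is removed in the first half of the subdivided step.

In case b), the step $B\to B^v$ removes $e$. By (3.1) it is used by the lifts of the paths that leave $B|v$ by removing $p$. It is also used by the lifts of the paths that enter $B^v|v$ by adding $p$. These two families are disjoint, since they start with two red edges and one red edge at $v$, respectively.

The arguments for paths entering $B$ are the mirror images. $\square$

Let $G_h$ have nodes $a_i,b_i$ for $0\le i\le h$. Its $m=4h+2$ edges form the two trees

$$B=\{a_0b_0\}\cup\{a_ia_{i+1},\,b_ib_{i+1}: i<h\},\qquad \bar B=\{a_hb_h\}\cup\{a_ib_{i+1},\,b_ia_{i+1}: i<h\}.$$

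We call this state the *ladder of length $h$* and mark the edge $e=a_0b_0$.

**Theorem 3.2** *There is a constant $c>0$ such that $\varphi(B,e)\ge c\,(9/8)^h$ for all $h\ge3$. If $w=2m^2$ on $\bar B$ and $w=1$ on $B$, then $\varrho_w(F_{G_h})\ge\frac c2(9/8)^h$.*

**Proof:** Call an end of the ladder *open* if one of its two end nodes has been reduced, and *closed* if neither has. When the marked edge is merged, the mark passes to $p$. Let $\alpha_h,\alpha'_h,\beta_h,\beta'_h$ be the smallest values of $\varphi$ at the marked edge when no end, only the left end, only the right end, or both ends are open.

For $h\ge3$ all these graphs have minimal degree 3, attained at exactly two nodes near each end. We apply Lemma 3.1.

- *Left end closed.* Case b) applies at $a_0$, and likewise at $b_0$. In $B|a_0$ the left end is open. In $B^{a_0}|a_0$ the marked edge is $a_1b_1$, and $b_0$ is the only node of degree 2. Deleting $b_0$ leaves a ladder of length $h-1$ with closed left end.
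- *Left end opened at $a_0$.* The marked edge $b_0a_1$ is parallel to the blue edge at $b_0$. So case b) applies at $b_0$, and both of its terms are ladders of length $h-1$ with closed left end.
- *Right end.* Case a) applies. If this end is closed, either end node opens it. If it was opened at $a_h$, reducing $b_h$ gives a ladder of length $h-1$ with closed right end.

Dropping some nonnegative terms, we get

$$\begin{aligned}\alpha_h&\ge\tfrac12(\alpha'_h+\alpha_{h-1})+\tfrac12\beta_h, &\qquad \alpha'_h&\ge\tfrac12\alpha_{h-1}+\tfrac12\beta'_h,\\ \beta_h&\ge\tfrac12(\beta'_h+\beta_{h-1})+\tfrac14\alpha_{h-1}, & \beta'_h&\ge\tfrac12\beta_{h-1}.\end{aligned}$$

Hence $\beta_h\ge\frac14\alpha_{h-1}+\frac34\beta_{h-1}$ and $\alpha_h\ge\frac78\alpha_{h-1}+\frac12\beta_{h-1}$. It follows that

$$\alpha_h+\beta_h\ge\tfrac98(\alpha_{h-1}+\beta_{h-1}),\qquad \alpha_h\ge\tfrac12(\alpha_{h-1}+\beta_{h-1}).$$

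Moreover $\alpha_2>0$, because using the term $B^{a_0}|a_0$ twice leads to two parallel edges, where $\varphi=1$. This proves the first claim.

At most $m^{2j}$ trees miss exactly $j$ edges of $\bar B$. So $Z(w)\le2w(\bar B)$, and Lemma 2.1 gives the second claim. $\square$

**Remark:** A failure is already visible in $G_1=K_4$, without reference to (3.1). There $a_0a_1$ and $b_0b_1$ can each be exchanged only with $a_1b_1$. If weight 1 leaves $B$ through each of them, then weight at least 2 leaves $B$ by exchanging $a_1b_1$. So Theorems 3.2 and 4.2 of Fehrenbach and Rüschendorf, which are stated for all edges of $B\oplus\bar B$, both fail. We make no claim about the congestion of $F_G$ for uniform weights. $\square$

## 4 Canonical paths for spanning trees

We begin with a routing lemma, which is used again in section 5. It combines routing along random walks, as in Sinclair (1992), with the rounding method of Raghavan and Thompson (1987).

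Let $k,\Delta,K$ be positive integers and let $H$ be a graph with at most $8^k$ edges. Let $\mathcal C$ be a set of at most $2^k$ nodes of $H$, with an involution $X\mapsto\bar X$. Suppose we are given simple paths $p$ in $H$ with distinct ends $p^-,p^+\in\mathcal C$ and weights $c(p)>0$. Define the symmetric matrix $L$ on $\mathbb R^{\mathcal C}$ by

$$\langle f,Lf\rangle=\sum_pc(p)\big(f(p^+)-f(p^-)\big)^2 .$$

Norms and inner products refer to counting measure.

**Lemma 4.1** *Assume that*

(i) $\sum_{p\ni a}c(p)\le1$ *for every edge $a$ of $H$;*

(ii) $\sum_{p:\,X\in\{p^-,p^+\}}c(p)|p|\le\Delta$ *for every $X\in\mathcal C$;*

(iii) $\|f\|_2^2\le K\langle f,Lf\rangle$ *on some $L$-invariant subspace that contains all vectors $\delta_X-\delta_{\bar X}$.*

*Then each $X\in\mathcal C$ can be joined to $\bar X$ by a path of length at most $16\Delta K(k+2)$, in such a way that every edge lies on at most $48K(k+2)$ of these paths.*

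**Proof:** Consider the walk which, at $X$, traverses each path $p$ with end $X$ with probability $c(p)/(2\Delta)$, and otherwise stays. By (ii) its matrix $Q=I-L/(2\Delta)$ is symmetric and stochastic, with nonnegative eigenvalues. Put $T=2\Delta K(k+2)$. By (iii),

$$\|Q^T(\delta_X-\delta_{\bar X})\|_1\le2^{(k+1)/2}e^{-(k+2)}\le\tfrac12. \tag{4.1}$$

By (ii), a trajectory of $T$ steps traverses at most $T/2$ edges of $H$ in expectation. Call it *short* if it traverses at most $4T$ edges. This has probability at least $7/8$. Let $q_X(S)$ be the probability that the trajectory from $X$ is short and ends at $S$. Then (4.1) gives

$$\sum_S\min\{q_X(S),q_{\bar X}(S)\}\ge\tfrac34-\tfrac18-\tfrac18=\tfrac12 .$$

Choose $S$ with probability proportional to this minimum. Then choose trajectories from $X$ and from $\bar X$, conditioned to be short and to end at $S$. Each trajectory is chosen with at most twice its original probability. Follow the first, then the second backwards, and erase loops. The resulting path has length at most $8T$.

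Make these choices independently for all $X$. Since $Q$ is doubly stochastic, (i) shows that unconditioned trajectories, one from each node of $\mathcal C$, traverse a given edge at most $T/\Delta$ times in expectation. So the number of chosen paths through that edge is a sum of independent indicators with mean at most $4T/\Delta=8K(k+2)$.

By Chernoff's bound this number exceeds $R=48K(k+2)$ with probability at most $(e/6)^R<8^{-k}$. A union bound over the edges completes the proof. $\square$

Now let $N$ be a regular matroid of rank $d\ge1$ on $U=\{1,\dots,2d\}$. Let $\mathcal C$ be the set of bases $S$ for which $\bar S=U\setminus S$ is also a basis. The *basis-cobasis graph* $H$ joins $S,S'\in\mathcal C$ when $|S\oplus S'|=2$.

**Lemma 4.2** *If $f:\mathcal C\to\mathbb R$ satisfies $f(\bar S)=-f(S)$ for all $S$, then*

$$2\sum_{S\in\mathcal C}f(S)^2\le\sum_{\{S,S'\}\in E(H)}\big(f(S)-f(S')\big)^2 .$$

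**Proof:** For a function $g$ on the $d$-subsets of $U$ and $|I|=d-1$, put $Dg(I)=\sum_{S\supset I}g(S)$. We use the standard description of the Johnson scheme; see Delsarte (1973) and Filmus (2016). The space of all $g$ is an orthogonal sum $V_0\oplus\dots\oplus V_d$. Here $V_j$ is spanned by the functions $S\mapsto\prod_{i\le j}(1_S(a_i)-1_S(b_i))$ with $2j$ distinct elements $a_i,b_i$, and $D^*D$ acts on $V_j$ as $(d-j)(d-j+1)$.

Two facts follow. Every $g\in\ker D=V_d$ satisfies $g(\bar S)=(-1)^dg(S)$. Every $g\perp\ker D$ satisfies $\|Dg\|_2^2\ge2\|g\|_2^2$.

Represent $N$ by a totally unimodular $d\times2d$ matrix $A$. Laplace expansion gives

$$\det\begin{pmatrix}A\,\mathrm{diag}(\xi)\\ A\end{pmatrix}=\sum_{|S|=d}\psi(S)\prod_{i\in S}\xi_i,\qquad\psi(S)=\pm\det A_S\det A_{\bar S}.$$

Thus $\psi=\pm1$ on $\mathcal C$ and $\psi=0$ elsewhere. The determinant does not change when the same number is added to all $\xi_i$. Differentiating in this direction gives $D\psi=0$.

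The function $g=f\psi$, extended by zero, therefore satisfies $g(\bar S)=(-1)^{d+1}g(S)$. So it is orthogonal to $\ker D$, and $2\|f\|_2^2\le\|Dg\|_2^2$. Since $\sum_{S\supset I}\psi(S)=0$, we have

$$Dg(I)^2=-\sum_{\{S,S'\}:\,S\cap S'=I}\psi(S)\psi(S')\big(f(S)-f(S')\big)^2 .$$

Sum over $I$. Each edge of $H$ occurs once, with coefficient $\pm1$, and all other terms vanish. $\square$

**Theorem 4.3** *For every regular matroid $M$ of rank $r$ on $m$ elements there are canonical paths $\Gamma$ for the exchange chain such that $\varrho_w(\Gamma)=O(r^5m)$ for all positive weights $w$, with an absolute implied constant.*

**Proof:** Group the pairs of distinct bases $(X,Y)$ by $X\cap Y$ and $X\oplus Y$. Within one group the regular matroid $N=M_{XY}$ is fixed, and $(X,Y)\mapsto X\setminus Y$ is a bijection onto $\mathcal C$.

Apply Lemma 4.1 to the single edges of $H$, with $c=1$, $k=2d$, $\Delta=d^2$ and $K=1$. Complementation is an automorphism of $H$, so the functions in Lemma 4.2 form an invariant subspace, and (iii) holds. Adding $X\cap Y$ to each set gives paths $\gamma_{XY}$ of length $O(r^3)$.

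For $B$ on $\gamma_{XY}$ the code $\bar B=X\oplus Y\oplus B$ is a basis. A transition $(B,C)$ together with $\bar B$ determines the group and the edge of $H$. So at most $R=96(r+1)$ pairs use $(B,C)$ with a given code. By (1.2),

$$\sum_{\gamma_{XY}\ni(B,C)}\pi_w(X)\pi_w(Y)\le R\sum_{\bar B}\pi_w(B)\pi_w(\bar B)\le R\,\pi_w(B).$$

Coding by $\bar C$ gives the bound $R\,\pi_w(C)$ in the same way. The claim follows from (2.1). $\square$

**Remark:** The chains of Fehrenbach and Rüschendorf for rooted forests and connected spanning subgraphs are exchange chains on the spanning trees of auxiliary graphs, with weights in $\{1,\lambda\}$. Theorem 4.3 gives paths for them whose congestion bound does not depend on $\lambda$. $\square$

## 5 Colourings with one spare element

Let $N$ be any matroid on a set $U$ of $k\ge1$ elements. A red-blue colouring of a subset of $U$ is *proper* if both colour classes are independent. Let $\mathcal C$ be the set of proper colourings of $U$, which we assume to be nonempty. For $X\in\mathcal C$ let $\bar X$ be obtained by interchanging the colours.

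The nodes of the graph $H^+$ are the proper colourings of $U$ and of the sets $U-s$, $s\in U$. There are two kinds of edges *of type $s$*. The first joins a member of $\mathcal C$ to its restriction to $U-s$. The second joins two proper colourings of $U-s$ that differ in exactly one element. There are at most $k^22^k\le8^k$ edges.

For $0<\delta\le1$ define a polynomial in $2k$ variables by

$$g=\sum_{R,R'\subset U,\ |R|+|R'|=k}\delta^{\,k-\operatorname{rk}R-\operatorname{rk}R'}\prod_{t\in R}\xi_t\prod_{t\in R'}\xi'_t .$$

For $v_1,\dots,v_k\in\mathbb R^{2k}$ write $[v_1\cdots v_k]=\partial_{v_1}\cdots\partial_{v_k}g$. This bracket is symmetric and multilinear. Let $x_t,y_t$ be the unit vectors belonging to $\xi_t,\xi_t'$, and put $u_t=x_t+y_t$ and $u_S=\prod_{t\in S}u_t$. We identify a colouring with the product of the $x_t$ over its red elements and the $y_t$ over its blue elements.

A bracket with a repeated unit vector vanishes. A bracket of $k$ distinct unit vectors lies in $(0,1]$. As $\delta\to0$ it tends to 1 if its red and blue sets are both independent, and to 0 otherwise.

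Brändén and Huh (2020, Theorem 4.10, Theorem 2.10 and Corollary 2.11) showed that the homogeneous multivariate Tutte polynomial with parameter in $(0,1]$ is Lorentzian, and that nonnegative derivatives and substitutions preserve this property. Applied to $N\oplus N$, this gives the following.

**Theorem 5.1** *If $v_3,\dots,v_k$ have nonnegative entries, then the bilinear form $q(a,b)=[a\,b\,v_3\cdots v_k]$ has at most one positive eigenvalue.*

So if $q(c,c)>0$, then $q$ is negative semidefinite on the $q$-orthogonal complement of $c$. Let $a,b,c$ be nonnegative, and let $a',b'$ be the projections of $a,b$ onto this complement. Then $0\le-q(a',a')\le q(a,c)^2/q(c,c)$, and similarly for $b'$. Together with the Cauchy–Schwarz inequality for $-q$, this gives

$$q(a,a)\,q(c,c)\le q(a,c)^2,\qquad q(a,b)\,q(c,c)\le2\,q(a,c)\,q(b,c). \tag{5.1}$$

Fix a nonempty set $U'\subset U$ and a colouring $\sigma$ of $U\setminus U'$ that extends to a member of $\mathcal C$. For distinct $s,t\in U'$ put

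$$Z=[\sigma\,u_{U'}],\qquad Z_{st}=[\sigma\,x_sy_s\,u_{U'-s-t}].$$

In the statements of the next two lemmas these symbols denote their limits as $\delta\to0$. Then $Z>0$ is the number of extensions of $\sigma$ in $\mathcal C$.

**Lemma 5.2** *There is an $s\in U'$ with $Z_{st}\le Z$ for all $t\in U'-s$.*

**Proof:** Let $\delta>0$. Apply the first inequality in (5.1) to $q=[\,\cdot\,\cdot\,\sigma u_{U'-s-t}]$ with $a=u_s$ and $c=u_t$. This gives $4Z_{st}Z_{ts}\le Z^2$.

For distinct $s,t,v$ apply the second inequality to $q=[\,\cdot\,\cdot\,\sigma u_{U'-t-v}]$ with $a=u_s$, $b=u_v$ and $c=u_t$. This gives $Z_{st}Z_{tv}\le ZZ_{sv}$.

Both inequalities persist as $\delta\to0$. So the relation $Z_{st}>Z$ is asymmetric and transitive, and some $s$ is related to no $t$. $\square$

Fix $s\in U'$. Let $\mathcal A$ and $\mathcal B$ be the sets of extensions of $\sigma$ in $\mathcal C$ in which $s$ is red and blue, respectively. Put $\alpha=|\mathcal A|$ and $\beta=|\mathcal B|$.

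**Lemma 5.3** *If $\alpha,\beta>0$, there is a unit flow $J$ in $H^+$ from the uniform distribution on $\mathcal A$ to the uniform distribution on $\mathcal B$. It uses only edges of type $s$ whose ends extend $\sigma$. For each $t\in U'-s$, the edges $a$ that recolour $t$ satisfy*

$$\sum_aJ(a)^2\le\frac{Z_{st}}{\alpha\beta},\qquad\sum_a|J(a)|\le1. \tag{5.2}$$

**Proof:** First let $\delta>0$, with $\alpha=[\sigma x_su_{U'-s}]$ and $\beta=[\sigma y_su_{U'-s}]$, and admit improper colourings as nodes. Write $U'-s=\{1,\dots,n\}$ and $u_{>t}=u_{t+1}\cdots u_n$. For each colouring $\tau$ of an initial segment $\{1,\dots,t\}$ we define a vector $z_\tau$ with

$$[z_\tau\,\sigma\tau\,u_{>t}]=0. \tag{5.3}$$

Start with $z_\emptyset=x_s/\alpha-y_s/\beta$. Suppose that $\tau$ colours $\{1,\dots,t-1\}$, and let $q=[\,\cdot\,\cdot\,\sigma\tau u_{>t}]$. By (5.3), $q(z_\tau,x_t)=-q(z_\tau,y_t)$. Put

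$$m_\tau=q(x_t,y_t)>0,\qquad\theta_\tau=\frac{q(z_\tau,x_t)}{m_\tau},\qquad z_{\tau x_t}=z_{\tau y_t}=z':=z_\tau+\theta_\tau(x_t-y_t).$$

Then $q(z',x_t)=q(z',y_t)=0$, which is (5.3) for both extensions of $\tau$. Since $q(u_t,u_t)=2m_\tau>0$ and $q(z',u_t)=0$, Theorem 5.1 yields

$$0\ge q(z',z')=q(z_\tau,z_\tau)+2m_\tau\theta_\tau^2. \tag{5.4}$$

We now sum $[z_\tau z_\tau\sigma\tau u_{>t}]$ over all colourings $\tau$ of $\{1,\dots,t-1\}$. Summing over the colour of $t-1$ produces a factor $u_{t-1}$. Every bracket containing $(x_{t-1}-y_{t-1})u_{t-1}$ vanishes, so the last correction to $z_\tau$ can be dropped. Repeating this for $t-2,\dots,1$ leaves

$$[z_\emptyset z_\emptyset\,\sigma u_{U'-s-t}]=-\frac{2Z_{st}}{\alpha\beta}.$$

Hence (5.4) gives

$$\sum_\tau m_\tau\theta_\tau^2\le\frac{Z_{st}}{\alpha\beta}. \tag{5.5}$$

We define the flow as follows. For each colouring $\tau$ of $\{1,\dots,n\}$, send $[\sigma\tau x_s]/\alpha$ from $\sigma\tau x_s$ to $\sigma\tau$, and send $[\sigma\tau y_s]/\beta$ from $\sigma\tau$ to $\sigma\tau y_s$. Next let $a$ recolour $t$, and let $\rho$ be the common colouring of $U'-s-t$ at its two ends. Put $\omega(a)=[\sigma\rho\,x_ty_t]$, and send

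$$J(a)=\theta_{\rho_{<t}}\,\omega(a)$$

from the end where $t$ is red to the end where $t$ is blue. Here $\rho_{<t}$ is the restriction of $\rho$ to $\{1,\dots,t-1\}$. When $z_\tau$ is expanded, equation (5.3) for $t=n$ says exactly that flow is conserved at $\sigma\tau$.

For the edges that recolour $t$, (5.5) and the definition of $\omega$ give

$$\sum_a\frac{J(a)^2}{\omega(a)}\le\frac{Z_{st}}{\alpha\beta},\qquad\sum_a\omega(a)=Z_{ts}. \tag{5.6}$$

As $\omega\le1$, the first bound in (5.2) follows. For the second, apply the first inequality in (5.1) to $q=[\,\cdot\,\cdot\,\sigma u_{U'-s-t}]$ and the vectors $x_s/\alpha+y_s/\beta$ and $u_t$. Their $q$-product is 2, so $Z_{st}Z_{ts}\le\alpha\beta$. Now (5.6) and the Cauchy–Schwarz inequality give $\sum_a|J(a)|\le1$.

Finally let $\delta\to0$ along a sequence on which the flows converge. If an end of a recolouring edge $a$ is improper, then $\omega(a)\to0$, and so $J(a)\to0$ by (5.6). The flow on the remaining edges tends to $1/\alpha$ at $\mathcal A$, to $1/\beta$ at $\mathcal B$, and to zero elsewhere. The limit is the required flow. $\square$

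**Proposition 5.4** *Each $X\in\mathcal C$ can be joined to $\bar X$ by a path in $H^+$ of length $O(k^3)$, in such a way that every edge lies on $O(k^2)$ of these paths.*

**Proof:** Build a tree of partial colourings, starting from the empty one. At a node $\sigma$ choose $s$ by Lemma 5.2. The children of $\sigma$ are those of $\sigma x_s,\sigma y_s$ that extend to a member of $\mathcal C$. The leaves are the members of $\mathcal C$.

At a node with two children take the flow $J$ of Lemma 5.3. Decompose it into directed paths and cycles, and discard the cycles. This gives a distribution $\nu$ on simple paths, with $p^-$ uniform on $\mathcal A$, $p^+$ uniform on $\mathcal B$, and $\nu(p\ni a)\le|J(a)|$. Put

$$\kappa=\frac{\alpha\beta}{Z},\qquad\ell(p)=\sum_{a\in p}\big(1+\kappa|J(a)|\big),\qquad c(p)=\frac{\kappa\,\nu(p)}{\ell(p)} .$$

The edges at $\mathcal A\cup\mathcal B$ contribute 2 to $\sum|J|$ and 1 to $\kappa\sum J^2$. By (5.2) and the choice of $s$, each $t$ contributes at most 1 to either sum. Therefore

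$$\mathbb E_\nu\,\ell(p)\le2k+1. \tag{5.7}$$

We check the hypotheses of Lemma 4.1 for the paths of all nodes together.

(i) At one node, $\sum_{p\ni a}c(p)\le\kappa|J(a)|/(1+\kappa|J(a)|)\le1$. Two different nodes that branch on the same $s$ are incomparable in the tree, so they give opposite colours to some element of $U-s$. Hence no edge is used by two nodes.

(ii) A colouring $X$ lies below $k$ inner nodes. Since $|p|\le\ell(p)$, each of them contributes at most $\kappa/\alpha$ or $\kappa/\beta$, and both are at most 1. So we may take $\Delta=k$.

(iii) The functions with sum zero form an $L$-invariant subspace. For such an $f$, the variance decomposition along the tree gives

$$\|f\|_2^2=\sum_\sigma\kappa\,\big(\mathbb E_\nu[f(p^+)-f(p^-)]\big)^2,$$

where $\sigma$ runs over the nodes with two children. By the Cauchy–Schwarz inequality and (5.7), this is at most

$$(2k+1)\sum_\sigma\kappa\,\mathbb E_\nu\frac{(f(p^+)-f(p^-))^2}{\ell(p)}=(2k+1)\langle f,Lf\rangle .$$

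Lemma 4.1 now applies with $K=2k+1$. $\square$

## 6 Matroids, forests, and connected spanning subgraphs

We obtain canonical paths by following the red set along the paths in $H^+$. The blue set and the uncoloured element form the code.

**Theorem 6.1** *Let $M$ be any matroid of rank $r\ge1$ on $m$ elements. There are canonical paths $\Gamma_b$ for the exchange chain on its bases and $\Gamma_i$ for the flip chain on its independent sets such that, for all positive weights $w$,*

$$\varrho_w(\Gamma_b)=O\big(r^6m^2\lambda(w)\big),\qquad\varrho_w(\Gamma_i)=O\big(r^5m^2\lambda(w)\big).$$

*The implied constants are absolute.*

**Proof:** Let $\Omega$ be either state space. Group the pairs $X\ne Y$ by $X_0=X\cap Y$ and $U=X\oplus Y$, and note that $k=|U|\le2r$. The pairs of one group correspond bijectively to the proper colourings of $N=M_{XY}$, with $X\setminus Y$ red. For each group fix the paths of Proposition 5.4.

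Replace every node of such a path by the union of $X_0$ and its red set, and delete consecutive repetitions. The result is a walk from $X$ to $Y$ through independent sets which changes one element at a time. For $\Gamma_i$ we erase its loops.

If $X$ and $Y$ are bases, then $N$ has rank $k/2$, and every colour class has $k/2$ or $k/2-1$ elements. The walk then alternates between bases and sets of size $r-1$. For $\Gamma_b$ we keep the bases and erase loops. In both cases the paths have length $O(r^3)$.

Let $(B,C)$ be a transition of $\gamma_{XY}$ and put $I=B\cap C$. Write $I+e$ for $B$ in the case of bases, and for the larger of $B,C$ in the case of independent sets. The step between $I+e$ and $I$ comes from an edge $a$ of $H^+$, say of type $s$.

The end of $a$ that belongs to $I$ is a colouring of $U-s$. Let $\eta$ be the union of $X_0$ and its blue set. Then $\eta$ is independent and

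$$1_X+1_Y=1_I+1_\eta+1_{\{s\}}. \tag{6.1}$$

In the case of bases this gives $|\eta|=r$. So $\eta\in\Omega$ in both cases.

The transition and the code $(\eta,s)$ determine the group, by (6.1). They also determine $a$: one end has red set $I\setminus\eta$ and blue set $\eta\setminus I$, and the other arises by colouring $e$ red. So at most $R=O(r^2)$ pairs use $(B,C)$ with a given code. Therefore

$$\sum_{\gamma_{XY}\ni(B,C)}\pi_w(X)\pi_w(Y)\le R\sum_{s\in E}\sum_{\eta\in\Omega}\frac{w(I)\,w_s}{Z(w)}\,\pi_w(\eta)\le R\,m\,\lambda(w)\min\{\pi_w(B),\pi_w(C)\}.$$

Both bounds now follow from (2.1). $\square$

The forests of a graph are the independent sets of its graphic matroid. The connected spanning subgraphs of a connected graph are the complements of the independent sets of the dual matroid. Complementation replaces $w$ by $1/w$, which has the same spread. This gives the following.

**Corollary 6.2** *For a connected graph with $n\ge2$ nodes and $m$ edges, the flip chains on forests and on connected spanning subgraphs have canonical paths, independent of $w$, with congestion $O(n^5m^2\lambda(w))$ and $O(m^7\lambda(w))$, respectively. This includes the two uniform distributions.*

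**Remark:** For independent sets the factor $\lambda(w)$ is necessary. For two parallel elements of weight $\lambda\ge1$, Lemma 2.1 with $B=\emptyset$ gives $\varrho_w\ge\lambda/3$.

For bases, suppose that $\varrho_w(\Gamma)$ is bounded in $w$, and let $B$ lie on $\gamma_{XY}$. If a linear functional $c$ separated $1_X+1_Y-1_B$ from the base polytope, the weights $w_e=\exp(tc_e)$ would make $\pi_w(X)\pi_w(Y)/\pi_w(B)$ unbounded in $t$. So this integer vector is the indicator of a basis, and $\gamma_{XY}$ turns $(X,Y)$ into $(Y,X)$ by symmetric exchanges. Removing $\lambda(w)$ for all matroids would therefore settle this case of White's conjecture, which Oki and Schwarcz (2025) record as open. $\square$

## 7 Common independent sets of two matroids

Both Theorem 6.1 and the bipartite case of the Jerrum–Sinclair paths concern common independent sets of two matroids. We show that they do not extend to all such families. The building block is $K_4$ with its three perfect matchings, a familiar obstruction to partitions into common bases; see Davies and McDiarmid (1976).

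By Marcus, Spielman, and Srivastava (2015) there are arbitrarily large 4-regular bipartite graphs $W$ whose second largest adjacency eigenvalue is at most $2\sqrt3$. If $W$ has $h$ nodes, then at least $(4-2\sqrt3)h/4\ge h/8$ edges leave any set of $h/2$ nodes.

**Construction of the matroids:** Let $P_0,P_1,P_2$ be the perfect matchings of $K_4$, and number the edges of $P_1\cup P_2$ from 1 to 4. Take one copy $K_v$ of $K_4$ for each node $v$ of $W$. Let $E$ be the set of all $m=6h$ edges of these copies, and let $M_1$ be its graphic matroid.

Colour the edges of $W$ properly with $1,\dots,4$. We partition $E$ into classes of size two. Each copy of $P_0$ is a class. For each edge $uv$ of $W$ of colour $i$, the copies of edge $i$ in $K_u$ and $K_v$ form a class. A set is independent in $M_2$ if it meets every class at most once.

**Theorem 7.1** *For every multicommodity flow $F$ of the flip chain on the common independent sets of $M_1$ and $M_2$, and every $\lambda\ge1$, there are weights $w\in\{1,\lambda\}^E$ with*

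$$\varrho_w(F)\ge4^{-m}\lambda^{m/192}.$$

*In particular, the congestion is exponential in $m$ for a sufficiently large constant $\lambda$.*

**Proof:** Let $X$ consist of $P_1$ in the copies on one side of $W$, of $P_2$ in the copies on the other side, and of one edge of $P_0$ in every copy. Both $X$ and $Y=E\setminus X$ are common independent sets.

Call $v$ *positive* for a set $B$ if $B$ agrees with $X$ on the copy of $P_1\cup P_2$ in $K_v$. All nodes are positive for $X$, and none is positive for $Y$. So every path from $X$ to $Y$ passes through a set with exactly $h/2$ positive nodes. As there are at most $2^m$ sets, one such set $B$ has $\Phi(B,E\setminus B)\ge2^{-m}$.

Let $\eta$ be any common independent set, and call $v$ *covered* if $K_v\subset B\cup\eta$. At a covered node, $K_v\cap B$ and $K_v\setminus B$ are complementary forests of $K_4$, hence paths with three edges. Each contains exactly one edge of $P_0$. Such a path consists of a perfect matching and one further edge, so $B$ meets $P_1\cup P_2$ in exactly $P_1$ or exactly $P_2$. On these four edges, $B$ thus agrees with $X$ everywhere or nowhere.

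If $u$ and $v$ are adjacent and covered, their common class contains exactly one element of $B$ and exactly one element of $X$. So $u$ and $v$ are both positive or both not positive.

Each of the at least $h/8$ edges of $W$ leaving the set of positive nodes therefore has an uncovered end. Hence at least $h/32=m/192$ nodes are uncovered, and $\eta$ misses at least this many elements of $E\setminus B$.

Put $w=\lambda$ on $E\setminus B$ and $w=1$ on $B$. Then $Z(w)\le2^m\lambda^{-m/192}\,w(E\setminus B)$, and Lemma 2.1 gives the claim. $\square$
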